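\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\C}{\mathbb{C}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{center}
\large
{\bf THE LIMITS OF A CHANGE OF BASIS IN EIGENVALUE BOUNDS FOR MONIC MATRIX POLYNOMIALS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A theorem of Melman encloses the eigenvalues of a matrix polynomial in a union of disks that depends on a choice of basis. For monic polynomials, every such region contains the numerical range $W$, and we construct a Newton basis whose disks are centered in $W$ and have radius at most an absolute constant times the logarithmic capacity of $W$. For the $1$-, $2$-, and $\infty$-norms, if $W$ lies in a fixed continuum $K$ with connected complement and the degree is large, a generalized basis attains the radius $(3+\eps)\cp K$. We give examples, with $W$ in any prescribed neighborhood of $K$, for which no basis gives less than $(3-\eps)\cp K$.
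\vskip 0.15cm
\noindent{\bf AMS(MOS) subject classification:} 15A18, 15A60, 30C15, 30C85
\end{abstract}

\section{Introduction}

The eigenvalues of a monic matrix polynomial
\[
P(z)=Iz^n+B_1z^{n-1}+\dots+B_n\,,\qquad B_k\in\C^{m\times m},\quad n\ge1,
\]
are the zeros of $\det P$. They can be enclosed cheaply using the norms of the coefficients (see~\cite{HT}), and the enclosure may improve greatly if $P$ is first rewritten in another basis. The following theorem of Melman makes this precise. It extends scalar results for weakly interlacing and Newton bases in~\cite[Theorems 8.4.6 and 8.6.3]{RS}. All matrix norms in this paper are induced by vector norms.

\begin{definition}[Admissible basis]
Let $q_j$, $0\le j\le n$, be a scalar polynomial of degree $j$ with zeros $z_{ij}$. The basis $\{q_j\}$ is admissible, with constant $\gamma>0$, if for $1\le j\le n$ there are $\alpha_{ij}\ge0$ such that $\sum_i\alpha_{ij}\le\gamma$ and
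\[
\left|\frac{q_{j-1}(z)}{q_j(z)}\right|\le\sum_{i=1}^j\frac{\alpha_{ij}}{|z-z_{ij}|}\qquad\text{whenever } q_j(z)\ne0 .
\]
\end{definition}

\begin{theorem}[\cite{Melman}]\label{melman}
Let $P=\sum_jA_jq_j$ in an admissible basis, and let $\rho$ be the largest nonnegative root of $\|A_n^{-1}\|^{-1}x^n=\sum_{j<n}\|A_j\|x^j$. Then all eigenvalues of $P$ belong to
\[
\RR=\bigcup_{i,j}\,\{z:|z-z_{ij}|\le\gamma\rho\}.
\]
\end{theorem}

We call $\RR$ the \emph{region} and $r=\gamma\rho$ the \emph{radius} of the basis. In~\cite{Melman}, bases are chosen heuristically for several quadratic problems, and it is suggested that the regions of different bases be intersected. We ask how small the radius, and the intersection of all the regions, can be made. The answer involves the following set.

\begin{definition}[Numerical range]
A state is a linear functional $\phi$ on $\C^{m\times m}$ with $\phi(I)=\|\phi\|=1$. The numerical range and numerical radius of $P$ are
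\[
W(P)=\{z:\phi(P(z))=0\text{ for some state }\phi\},\qquad w(P)=\max_{z\in W(P)}|z|.
\]
\end{definition}

The states form a compact convex set, and $W(P)$ is compact. For the $2$-norm, $W(P)$ is the usual set of zeros of the polynomials $x^*P(z)x$, $x\ne0$ (see~\cite{LR}). Writing $\cp$ for logarithmic capacity, we prove the following.

\begin{enumerate}
\item For every norm, degree, and size, each region contains $W(P)$, and the zeros of $\tr P$, suitably ordered, give a Newton basis with $r\le2160\cp W(P)$.

\item For the $1$-, $2$-, and $\infty$-norms, if $W(P)$ lies in a continuum $K$ with connected complement and $n\ge n_0(K,\eps)$, then some basis has $r\le(3+\eps)\cp K$.

\item For these three norms, both bounds are sharp in the worst case, the first up to its constant. For a compact $K$ of positive capacity there are polynomials, with $W(P)$ in any given neighborhood of $K$, for which every radius is at least $(1-\eps)\cp K$ and the intersection of all regions contains a disk of that radius. For $K$ as in item 2, $1-\eps$ can be replaced by $3-\eps$. When $K$ is an interval, Newton bases do not reach the constant $3$.
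\end{enumerate}

For the same three norms it follows that the best bound on the moduli of the eigenvalues obtainable from Theorem~\ref{melman} lies between $w(P)$ and $(4+o(1))w(P)$ as $n\to\infty$, and that $4$ cannot be lowered. In the power basis the ratio can exceed $n$, as $(z+1)^n$ shows.

The closest precedent we know is the case $n=1$: the numerical range of a matrix $A$ is the intersection of the disks $|z-a|\le\|A-aI\|$ (see~\cite{BD}). Vermes~\cite{Vermes} used exterior conformal maps to bound the zeros of scalar polynomials in a prescribed basis. The multipliers in~\cite{Melman2} reduce the Cauchy radius by changing $P$, whereas we keep $P$ and the norm fixed. Our constant $3$ comes from Carath\'eodory's coefficient inequality, as does the one in Bohr's theorem on power series~\cite{Bohr}. Bohr's problem for Faber expansions on a continuum is studied in~\cite{LM}. Other borrowed ideas are credited where they are used.

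We will need two classical theorems. The first is due to Bohnenblust and Karlin (see~\cite{BD}). The second collects results of Fekete, Szeg\H{o}, and Frostman (see~\cite[Sections 3.3 and 5.5]{Ransford} and~\cite[Section III.1]{ST}).

\begin{theorem}\label{BK}
For every matrix $A$, $\|A\|\le e\max_\phi|\phi(A)|$, the maximum being over all states.
\end{theorem}

For the $1$-norm the factor $e$ can be dropped, since $A\mapsto A_{jj}+\sum_{i\ne j}y_iA_{ij}$ is a state whenever all $|y_i|\le1$. The same holds for the $\infty$-norm.

\emph{Fekete points} of order $l\ge2$ of a compact set $K$ are points $x_1,\dots,x_l\in K$ that maximize $\prod_{i<j}|x_i-x_j|^{2/(l(l-1))}$. We denote the maximum by $\Delta_l(K)$ and put $T_l(z)=\prod_i(z-x_i)$.

\begin{theorem}\label{fekete}
If $K$ has at least $l$ points, then $|T_l|\le\Delta_l(K)^l$ on $K$. Moreover, $\Delta_l(K)\to\cp K$. If $\cp K>0$, then $|T_l|^{1/l}$ converges locally uniformly on $\C\setminus K$ to a function that is everywhere at least $\cp K$.
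\end{theorem}

Section~\ref{main} contains the general lower bound and the two constructions of bases. The examples that establish sharpness are in Section~\ref{examples}.

\section{Main results}\label{main}

\subsection{A lower bound for all bases}

Let $\ell$ be the leading coefficient of $q_n$. Dividing each $q_{n-k}$ by $\ell\gamma^k$ changes neither $r$ nor $\RR$. We therefore assume from now on that $q_n$ is monic and $\gamma=1$, so that
\begin{equation}\label{expansion}
P=q_nI+\sum_{k=1}^nC_kq_{n-k}\,,\qquad\sum_{k=1}^n\|C_k\|r^{-k}=1,
\end{equation}
with $r=0$ if all $C_k$ vanish. If $d(z)>0$ is the distance from $z$ to the nearest $z_{ij}$, then admissibility gives, as in~\cite{Melman},
\begin{equation}\label{ratio}
|q_{n-k}(z)/q_n(z)|\le d(z)^{-k}.
\end{equation}
Letting $z\to\infty$ shows that the leading coefficient $\ell_k$ of $q_{n-k}$ satisfies $0<|\ell_k|\le1$.

Let $\delta_k$ be the distance from $B_k$ to the linear span of $I,B_1,\dots,B_{k-1}$. Let $\sigma(P)$ be the positive root of $\sum_k\delta_kx^{-k}=1$, or $0$ if all $\delta_k$ vanish.

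\begin{theorem}\label{lower}
For every monic $P$ and every admissible basis, $W(P)\subset\RR$ and $r\ge\sigma(P)$.
\end{theorem}

\begin{proof}
If $z\notin\RR$, then $d(z)>r$, and~(\ref{expansion}) and~(\ref{ratio}) give $\|P(z)/q_n(z)-I\|<1$. Hence no state annihilates $P(z)$. Next, comparing coefficients in~(\ref{expansion}) gives $B_k-\ell_kC_k\in\operatorname{span}\{I,C_1,\dots,C_{k-1}\}$. By induction,
\begin{equation}\label{triangular}
B_k-\ell_kC_k\in\operatorname{span}\{I,B_1,\dots,B_{k-1}\}.
\end{equation}
Thus $\|C_k\|\ge\delta_k$ for all $k$, and $r\ge\sigma(P)$.
\end{proof}

Both constructions below use the state $\phi_0=\frac1m\tr$ and the functions
\[
p=\phi_0(P),\qquad F_\phi=\phi(P)/p .
\]
The polynomial $p$ is monic, and its zeros lie in $W(P)$. For $z\notin W(P)$, the values $F_\phi(z)$ form a compact convex set that contains $1$ but not $0$. They therefore avoid $(-\infty,0]$, and their principal arguments fill an interval of length less than $\pi$. Also, $F_\phi(\infty)=1$.

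We will rescale freely: replacing $P(z)$ by $c^{-n}P(cz)$, $c>0$, divides $W(P)$, the regions, and the radii by $c$. Finally, if $\omega_j=(z-a_1)\cdots(z-a_j)$ for some sequence $a_1,a_2,\dots$, then integration over a large circle gives
\begin{equation}\label{biorth}
\frac1{2\pi\ii}\oint\frac{\omega_{k-1}}{\omega_j}\,dz=\begin{cases}1,&j=k,\\0,&j\ne k.\end{cases}
\end{equation}
The \emph{Newton basis with nodes} $a_1,\dots,a_n$ is $q_{n-k}=\omega_n/\omega_k$. It is admissible with $\gamma=1$.

\subsection{A capacity bound for every degree}

\begin{theorem}\label{capacity}
For every monic $P$ and every induced norm, the zeros of $\tr P$ can be ordered so that the Newton basis with these nodes has
\[
r\le2160\cp W(P).
\]
In particular, its region lies within distance $2160\cp W(P)$ of $W(P)$.
\end{theorem}

The difficulty is that a single ordering must control all the products $\omega_k$, although $\diam W(P)/\cp W(P)$ can be arbitrarily large. The next lemma provides this control. Its clusters are modeled on Cartan's covering lemma. Points are allotted to them by the multi-level Jefferson method, whose lower quota property appears in~\cite[Theorem 4.4]{SSW}; we prove the form that we need.

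\begin{lemma}\label{sequence}
For every finitely supported probability measure $\nu$ on $\C$ there is a sequence $y_1,y_2,\dots$ such that, for all $a\in\C$, $\varrho>0$, and $k\ge1$,
\[
\varrho\prod_{i<k}\bigl(\varrho+2|a-y_i|\bigr)\le\frac{(11e)^k}{11}\exp\left(k\int\log\max\{\varrho,|a-y|\}\,d\nu(y)\right).
\]
\end{lemma}

\begin{proof}
For $\lambda\ge0$, call a nonempty subset $X$ of the support \emph{$\lambda$-tight} if $\diam X\le\lambda\nu(X)$. Two points lie in the same \emph{$\lambda$-cluster} if they are joined by a chain of $\lambda$-tight sets in which consecutive sets meet. In a shortest chain, sets whose positions have the same parity are disjoint. Hence a $\lambda$-cluster has diameter at most $2\lambda$. As $\lambda$ increases, the partition into clusters coarsens from singletons to the whole support, so the clusters form a finite rooted tree.

Let $N(E)$ be the number of terms chosen so far that lie in the cluster $E$. To choose the next term, descend from the root to a leaf, always passing to a child $E$ that minimizes $(N(E)+1)/\nu(E)$. Any siblings $E',E''$ then satisfy
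\[
N(E'')/\nu(E'')\le(N(E')+1)/\nu(E')
\]
at all times, as one sees by considering the last time $E''$ was selected. If $E$ is their parent, we multiply by $\nu(E'')$, sum over $E''\ne E'$, and add $N(E')+1$. This gives
\[
(N(E)+1)/\nu(E)\le(N(E')+1)/\nu(E').
\]
Applying this down the tree after $k-1$ choices, we get $N(E)+1\ge k\nu(E)$ for every cluster $E$.

For $0<s\le1$, let $t(s)$ be the least radius of a closed disk about $a$ with mass at least $s$. The part of the support in this disk is $\lambda$-tight for $\lambda=2t(s)/s$. Its $\lambda$-cluster has mass at least $s$ and lies within distance $t(s)+2\lambda\le5t(s)/s$ of $a$. If $s>j/k$, this cluster contains at least $j$ of the terms $y_1,\dots,y_{k-1}$.

Let $v_1\le\dots\le v_{k-1}$ be the numbers $\varrho+2|a-y_i|$, $i<k$, and put $v_0=11\varrho$. We have shown that
\[
v_j\le11\max\{\varrho,t(s)\}/s\qquad(j/k<s\le1,\quad 0\le j<k).
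\]
Take logarithms, average over $j/k<s<(j+1)/k$, and sum over $j$. The lemma follows, since $\int_0^1\log(1/s)\,ds=1$ and $t$ is the quantile function of $|a-y|$ under $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{capacity}]
There are finitely many orderings, so after rescaling it suffices to obtain $r\le2160$ when $\cp W(P)<1$. There is then a monic polynomial $T$, of some degree $l\ge1$, with $|T|\le1$ on $W(P)$. This is trivial if $W(P)$ is finite, and follows from Theorem~\ref{fekete} otherwise. Write
\[
U(z)=\frac1l\log|T(z)|=\int\log|z-y|\,d\nu(y),
\]
and take $y_1,y_2,\dots$ from Lemma~\ref{sequence}. For $i=1,\dots,n$, let $a_i$ be a zero of $p$ nearest to $y_i$ among those not yet used, counting multiplicities. By~(\ref{biorth}), the Newton basis with these nodes has
\begin{equation}\label{newtoncoef}
C_k=\frac1{2\pi\ii}\oint(P/p-I)\,\omega_{k-1}\,dz .
\end{equation}

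On $\{U>0\}$, the function $\psi=(\sqrt{F_\phi}-1)/(\sqrt{F_\phi}+1)$ is analytic, is bounded by $1$, and vanishes at infinity. The maximum principle for $\psi^lT$ gives $|\psi|\le e^{-U}$. Since $F_\phi-1=4\psi/(1-\psi)^2$, Theorem~\ref{BK} yields
\begin{equation}\label{Fbound}
\|P/p-I\|\le8e\qquad\text{where }U\ge\log2 .
\end{equation}

Fix $k$. In~(\ref{newtoncoef}) we may integrate over any regular level set $\{U=t\}$ with $\log2<t<\log3$. A component $O$ of $\{U<\log3\}$ contributes only if it contains a point $a\in\{a_k,\dots,a_n\}$. Consider such $O$ and $a$, and let $\varrho=\sup_{z\in O}|z-a|$.

We first bound $\omega_{k-1}$ on $O$. For each $0\le x<\varrho$ there is a point $z\in O$ with $|z-a|=x$, whence
\[
\int\log\bigl|x-|a-y|\bigr|\,d\nu(y)\le U(z)<\log3 .
\]
For $v\ge0$, the mean of $\log|x-v|$ under the arcsine distribution on $[0,\varrho]$ is $\log(\varrho/4)$ if $v\le\varrho$, and $\log\bigl((\sqrt v+\sqrt{v-\varrho})^2/4\bigr)$ otherwise. Averaging over $x$ therefore gives
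\[
\int\log\max\{\varrho,|a-y|\}\,d\nu(y)\le\log12 .
\]
For $i<k$ the zero $a$ was still available when $a_i$ was chosen, so $|a_i-y_i|\le|a-y_i|$. Hence $|z-a_i|\le\varrho+2|a-y_i|$ on $O$, and Lemma~\ref{sequence} gives
\begin{equation}\label{omegabound}
\varrho\sup_O|\omega_{k-1}|\le(132e)^k/11 .
\end{equation}

We bound the length of the contour by Carleman's length--area argument. Let $L(t)$ be the length of $O\cap\{U=t\}$ and $A(t)$ the area of $O\cap\{U<t\}$. Along this level set, $|\nabla U|$ has integral $2\pi\nu(O)$ and $1/|\nabla U|$ has integral $A'(t)$. Thus $L^2\le2\pi\nu(O)A'$. Dividing by the isoperimetric bound $L\ge\sqrt{4\pi A}$ gives $L\le2\pi\nu(O)(\sqrt{A/\pi})'$. As $A\le\pi\varrho^2$, it follows that
\begin{equation}\label{length}
\int_{\log2}^{\log3}L(t)\,dt\le2\pi\nu(O)\varrho .
\end{equation}

Now average~(\ref{newtoncoef}) over $t$, and use~(\ref{Fbound})--(\ref{length}) and $\sum_O\nu(O)\le1$:
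\[
\|C_k\|\le\frac{8e}{11\log(3/2)}\,(132e)^k\le5\cdot360^k .
\]
Since $5\sum_{k\ge1}6^{-k}=1$, we conclude that $r\le6\cdot360$.
\end{proof}

The ordering is essential. In the $1$-norm, let $A=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$ and $t\ge1$. The numerical range of $(z-t)(zI-A)$ is the closed unit disk together with the point $t$, and has capacity $1$. The nodes $(0,t)$ give $r=1$, whereas $(t,0)$ give $r\ge\sqrt t$.

Capacity is not a lower bound for each individual polynomial. For $(z^2-t^2)I+zA$, the basis $\{1,z,z^2-t^2\}$ has $r=1$, while the numerical range contains the lemniscate $|z^2-t^2|\le t/2$, whose capacity is $\sqrt{t/2}$.

In terms of $w(P)$, any ordering will do, and the constant is smaller. If $w(P)\le1$, we can take $T(z)=z$ above, so that $\|P/p-I\|\le e$ on $|z|=6$. Then~(\ref{newtoncoef}) gives $\|C_k\|\le6e\cdot7^{k-1}$ and $r\le7+6e<24$. Hence in every degree the region lies in the disk $|z|\le25\,w(P)$.

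\subsection{The sharp constant for large degree}

In this subsection the norm is the $1$-, $2$-, or $\infty$-norm, and $K$ is a continuum (a compact connected set with more than one point) with connected complement.

\begin{theorem}\label{three}
For such a norm and such a set $K$, and for $0<\eps\le1$, there is $n_0=n_0(K,\eps)$ with the following property. Every monic $P$ of degree $n\ge n_0$, of any size, with $W(P)\subset K$ has an admissible basis with
\[
r\le(3+\eps)\cp K .
\]
If $K$ is the disk $|z|\le c$, the basis can be chosen so that, in addition, $\RR$ lies in the disk $|z|\le(4+2\eps)c$.
\end{theorem}

We scale so that $\cp K=1$. Let $\Phi(z)=z+O(1)$ map the exterior of $K$ conformally onto $|\zeta|>1$, with inverse $\Psi(\zeta)=\zeta+\sum_{k\ge0}\beta_k\zeta^{-k}$. For $s>1$, let $\Gamma_s=\{|\Phi|=s\}$ and let $K_s$ be the compact set it bounds, so that $\cp K_s=s$. Exterior domains are understood to include $\infty$.

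The proof has three ingredients. A scalar factor turns $P$ into a series in $1/\Phi$ with coefficients of norm at most $2$. The function $1/\Phi$ is a limit of admissible quotients with $\gamma=1$. Finally, the scalar factor can be absorbed into $q_n$ when $n$ is large. The first lemma uses the device of centering arguments from robust control~\cite{ADKKM}.

\begin{lemma}\label{multiplier}
If $W(P)\subset K$, there is an analytic function $h$ outside $K$, with $h(\infty)=1$, such that
\[
G:=hP/p=I+\sum_{k\ge1}G_k\Phi^{-k},\qquad\|G_k\|\le2,
\]
and such that $|h|$, $1/|h|$, and $\|G\|$ are at most $(|\Phi|+1)/(|\Phi|-1)$.
\end{lemma}

\begin{proof}
For $z\in\Gamma_s$, let $\theta(z)$ be the midpoint of the interval of arguments of the numbers $F_\phi(z)$. It is continuous in $z$. Let $h_s$ be analytic and zero-free outside $\Gamma_s$, with $|h_s(\infty)|=1$ and with argument equal to the harmonic extension of $-\theta$. By the maximum principle, $\re(h_sF_\phi)>0$ for all $\phi$. In particular, $\re h_s>0$. By normality and Hurwitz's theorem, a subsequence converges as $s\downarrow1$ to a zero-free $h_*$ with $|h_*(\infty)|=1$ and $\re(h_*F_\phi)\ge0$.

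By Carath\'eodory's inequality, the coefficients of $\Phi^{-k}$, $k\ge1$, in $h_*$, $1/h_*$, and $h_*F_\phi$ have modulus at most $2$. For the $1$- and $\infty$-norms, the coefficients of $h_*P/p$ therefore have norm at most $2$. For the $2$-norm, the Hermitian part $Y$ of $h_*P/p$ is positive semidefinite, and $Y(\Psi(se^{\ii t}))$ has mean $\re h_*(\infty)I$. The $k$th coefficient equals
\[
\frac{s^k}{\pi}\int_0^{2\pi}Y(\Psi(se^{\ii t}))e^{\ii kt}\,dt,
\]
which has norm at most $2s^k$ by the Cauchy--Schwarz inequality. Let $s\downarrow1$. In all three cases, $h=h_*/h_*(\infty)$ has the required properties.
\end{proof}

\begin{lemma}\label{positive}
Let $s=2$ or, if $K$ is a disk, let $s>1$ be arbitrary. There is a probability measure $\mu$ on $\Gamma_s$ such that $1/\Phi(z)=\int(z-y)^{-1}d\mu(y)$ outside $\Gamma_s$.
\end{lemma}

\begin{proof}
For a disk, take normalized arc length. In general, for a polynomial $g$ write $g\circ\Psi=\sum_{j\in\mathbb Z}g_j\zeta^j$ and put
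\[
\Lambda(g)=\frac1{2\pi\ii}\oint\frac{g(z)}{\Phi(z)}\,dz=g_0-\sum_{k\ge1}k\beta_kg_{k+1}.
\]
Suppose that $\re g\ge0$ on $\Gamma_2$, and hence on $K_2$. Taking Fourier coefficients gives $|g_jt^j+\overline{g_{-j}}\,t^{-j}|\le2\re g_0$ for $j\ge1$ and $1<t\le2$. Eliminating $g_{-j}$ between $t=2$ and $t\downarrow1$, we get $|g_j|\le2\re g_0/(2^j-1)$; compare~\cite{LM}. So $|g_{k+1}|\le\frac43\,2^{-k}\re g_0$ for $k\ge1$. The area theorem $\sum k|\beta_k|^2\le1$ now gives
\[
\sum_{k\ge1}k|\beta_kg_{k+1}|\le\frac43\Bigl(\sum_{k\ge1}k4^{-k}\Bigr)^{1/2}\re g_0=\frac89\re g_0 .
\]
Therefore $\re\Lambda(g)\ge0$.

It follows that $\re g\mapsto\re\Lambda(g)$ is a well-defined positive functional on a subspace of the real continuous functions on $\Gamma_2$, and it maps $1$ to $1$. By the Hahn--Banach and Riesz theorems it is integration against a probability measure $\mu$. Applying this to $g$ and $\ii g$ gives $\Lambda(g)=\int g\,d\mu$. The two sides of the asserted identity thus have the same Laurent coefficients.
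\end{proof}

The approximation in the next lemma is a variant of Walsh's rational interpolation with prescribed poles~\cite{Walsh}. We also need a bound on the residues that does not depend on the function being approximated.

\begin{lemma}\label{denominator}
For $1<R<R'$ there is $M_0=M_0(K,R,R')$ with the following property. Given $A>1$ and $\eta'>0$, let $l$ be sufficiently large in terms of $K,R,R',A,\eta'$. Let $g$ be monic of degree $l$ with all zeros in $K$. Let $H$ be analytic outside $\Gamma_R$, with $H(\infty)=1$ and $A^{-1}\le|H|\le A$. Then there is a monic $Q$ of degree $l$, whose zeros are simple and lie between $\Gamma_R$ and $\Gamma_{R'}$, such that
\[
|Hg/Q-1|\le\eta'\ \text{ on }\Gamma_{R'}\qquad\text{and}\qquad\sum_{Q(\xi)=0}\left|\frac{H(\xi)g(\xi)}{Q'(\xi)}\right|\le M_0 .
\]
\end{lemma}

\begin{proof}
Let $\chi$ map the interior of the analytic curve $\Gamma_{(R+R')/2}$ conformally onto the unit disk. It extends conformally across this curve. With $x_1,\dots,x_l$ the zeros of $g$, put
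\[
\Theta=\prod_{i=1}^l\frac{1-\overline{\chi(x_i)}\,\chi}{\chi-\chi(x_i)},\qquad\Sigma_t=\{|\chi|=t\}.
\]
On $\Sigma_1$, the function $-\chi\Theta'/(\chi'\Theta)$ is a sum of $l$ Poisson kernels. Each is bounded below by a positive constant, since $\chi(K)$ is a compact subset of the unit disk. By uniform continuity, the real parts of these $l$ terms remain bounded below near $\Sigma_1$. We can therefore fix $\kappa<1$ and $c_0>0$, depending only on $K,R,R'$, so that the curves $\Sigma_t$, $\kappa^2\le t\le\kappa^{-2}$, surround $K$ and lie strictly between $\Gamma_R$ and $\Gamma_{R'}$, and so that
\[
|\Theta'/\Theta|\ge c_0l\quad\text{on }\mathcal A=\{\kappa\le|\chi|\le\kappa^{-1}\}.
\]
As $l\to\infty$, $|\Theta|$ is exponentially large on $\Sigma_{\kappa^2}$ and $\Sigma_\kappa$, and exponentially small on $\Sigma_{\kappa^{-1}}$ and $\Sigma_{\kappa^{-2}}$. This and the estimates below are uniform in $g$ and $H$. Define
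\[
E(z)=\frac1{2\pi\ii}\oint_{\Sigma_{\kappa^2}}\frac{H(\zeta)}{\Theta(\zeta)}\frac{d\zeta}{z-\zeta},\qquad
V(z)=\frac1{2\pi\ii}\oint_{\Sigma_{\kappa^{-2}}}\frac{\Theta(\zeta)(1+E(\zeta))}{\zeta-z}\,d\zeta,
\]
and, between these two contours, let
\[
S=H-\Theta(1+E)+V .
\]
By the jump formula for Cauchy integrals, $S$ continues across the outer contour as $H+V$, which equals $1$ at infinity. By the same formula, $H/\Theta-E$ continues analytically to the inside of the inner contour. So does $gS$, because $g\Theta$ is analytic there. Hence $Q=gS$ is entire and is a monic polynomial of degree $l$. On $\Gamma_{R'}$ we have $V=o(1)$, which gives the first estimate.

On $\mathcal A$, the functions $E,E',V,V'$ are $o(1)$, and $H'=O(1)$. On $\Sigma_\kappa$, $S=-\Theta(1+o(1))$ has winding number $-l$. On $\Sigma_{\kappa^{-1}}$, $S=H(1+o(1))$ has winding number $0$. So all $l$ zeros of $Q$ lie in $\mathcal A$. At each of them $\Theta=H(1+o(1))$, and therefore
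\[
|Q'/g|=|S'|=|\Theta'|(1+o(1))+O(1)\ge c_0l\,|H|/2
\]
for large $l$. The zeros are thus simple, and we may take $M_0=2/c_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{three}]
Let $x=3+\eps$, and define $\eta>0$ by $\sum_{k\ge1}2x^{-k}=1-3\eta$. Put $(s,R,R')=(2,\,2.1,\,2.2)$ or, if $K$ is a disk, choose $1<s<R<R'=1+\eps$. Let $\lambda=5/2$, so that $R'<\lambda<x$. Take $h$ and $G$ from Lemma~\ref{multiplier}. We will choose integers $J$, $L$, and $n_0$, in this order. Neither they nor the constants $M_i$ depend on $P$ or $m$.

\emph{Step 1: the first $L$ quotients.}
The points $\Psi(se^{2\pi\ii j/J})$, $1\le j\le J$, divide $\Gamma_s$ into half-open arcs. Move the mass of the measure $\mu$ of Lemma~\ref{positive} on each arc to its initial point. The Cauchy transform of the resulting measure is
\[
f(z)=\sum_{j=1}^J\frac{\alpha_j}{z-\Psi(se^{2\pi\ii j/J})}=\frac{N(z)}{D(z)},\qquad\alpha_j\ge0,\quad\sum_j\alpha_j=1,
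\]
where $D$ is the product of all $J$ denominators and $N$ is monic of degree $J-1$. As $J\to\infty$, we have $f\Phi\to1$ and $|D|^{1/J}/|\Phi|\to1$ locally uniformly outside $\Gamma_s$. The second limit holds because $J^{-1}\log|D|$ is a Riemann sum for the equilibrium potential $\log|\Phi|$ of $K_s$. Thus, for large $J$, all zeros of $N$ lie inside $\Gamma_R$, and
\begin{equation}\label{ND}
|f|\ge\lambda^{-1}\ \text{ and }\ |N|\le\lambda^{J-1}\ \text{ on }\Gamma_R,\qquad|D|\le\lambda^J\ \text{ on }K_{R'}.
\end{equation}

The coefficients of $G$ in powers of $f$ at infinity are
\[
\widehat C_k=-\frac1{2\pi\ii}\oint_{\Gamma_R}Gf^{-k-1}f'\,dz .
\]
They satisfy $\|\widehat C_k\|\le M_1\lambda^k$ with $M_1$ independent of $J$. For each $k$ they tend to $G_k$ as $J\to\infty$, uniformly in $P$. We can therefore fix $J$ so that~(\ref{ND}) holds and
\begin{equation}\label{head}
\sum_{k=1}^L\|\widehat C_k\|x^{-k}\le1-2\eta\qquad\text{for every }L .
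\end{equation}

\emph{Step 2: removing the zeros of $N$.}
Let $\pi_j$ be the product of the first $j$ linear factors of $N^L$, the factors of $N$ being listed cyclically. Define
\[
u_k=f^k\quad(0\le k\le L),\qquad u_{L+j}=f^L/\pi_j\quad(1\le j\le JL-L).
\]
Then $D^Lu_k$ is a monic polynomial of degree $JL-k$. Every matrix function $X$ analytic at infinity has a unique expansion
\[
X=\sum_{k=0}^{JL}c_k(X)u_k+O(z^{-JL-1}),
\]
in which each $c_k(X)$ is a fixed linear combination of finitely many Laurent coefficients of $X$. For $k\le L$ we have $c_k(G)=\widehat C_k$. For the remaining indices,~(\ref{biorth}) gives
\[
c_{L+j}(G)=\frac1{2\pi\ii}\oint_{\Gamma_R}\Bigl(Gf^{-L}-\sum_{k=0}^L\widehat C_kf^{k-L}\Bigr)\pi_{j-1}\,dz .
\]
By~(\ref{ND}), the expression in parentheses is $O(L\lambda^L)$ and $\pi_{j-1}=O(\lambda^j)$ on $\Gamma_R$. Hence
\begin{equation}\label{middle}
\|c_k(G)\|\le M_2k\lambda^k\qquad(L<k\le JL),
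\end{equation}
with $M_2$ independent of $L$.

\emph{Step 3: the basis.}
Factor $p=g\tilde g$ into monic factors with $\deg\tilde g=JL$, and put $H=\tilde g/(hD^L)$. Then $H(\infty)=1$, and $|H|$ and $1/|H|$ are bounded outside $\Gamma_R$ by a constant that depends on $L$ but not on $P$. For large $n$, let $Q$ be given by Lemma~\ref{denominator}, with $\eta'$ to be chosen below.

Fix $b$ with $\Delta_b(K_{R'})\le\lambda$. Order the zeros of $Q$ in blocks, each consisting of Fekete points of order $b$ of the set of zeros not yet used. The last few zeros, if fewer than $b$ remain, are ordered arbitrarily. Let $\omega_j$ be the product of the first $j$ linear factors. At any later zero, a complete block contributes at most $\lambda^b$ by Theorem~\ref{fekete}. An incomplete block has fewer than $b$ factors, each at most $\diam K_{R'}$. So $|\omega_{j-1}(\xi)|\le M_3\lambda^j$ at every zero $\xi$ of $Q$, with $M_3$ independent of $L$. Define
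\[
q_{n-k}=D^Lu_kQ\quad(0\le k\le JL),\qquad q_{n-JL-j}=Q/\omega_j\quad(1\le j\le n-JL).
\]
For $1\le k\le L$, the quotient $q_{n-k}/q_{n-k+1}$ is $f$, and $D$ divides $q_{n-k+1}$. Every other quotient is the reciprocal of a linear factor of $q_{n-k+1}$. The basis is therefore admissible with $\gamma=1$, and all its zeros lie in $K_{R'}$.

\emph{Step 4: the radius.}
We have $P=GHgD^L$. By~(\ref{biorth}) and the residue theorem,
\[
C_{JL+j}=\frac1{2\pi\ii}\oint\frac{P\omega_{j-1}}Q\,dz=\sum_{Q(\xi)=0}G(\xi)D(\xi)^L\omega_{j-1}(\xi)\,\frac{H(\xi)g(\xi)}{Q'(\xi)}\qquad(j\ge1).
\]
Thus $\|C_k\|\le M_4\lambda^k$ for $k>JL$, where $M_4=M_0M_3(R+1)/(R-1)$ is independent of $L$. Fix $L$ so that
\begin{equation}\label{tail}
\sum_{k>L}(M_2k+M_4)(\lambda/x)^k\le\eta .
\end{equation}
For $k\le JL$ we have $C_k=c_k(P/q_n)$, and $P/q_n-G=G\,(Hg/Q-1)$ is analytic on and outside $\Gamma_{R'}$. By Cauchy's estimates we can fix $\eta'$, and then $n_0$, so that
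\[
\sum_{k=1}^{JL}\|C_k-c_k(G)\|x^{-k}\le\eta\qquad(n\ge n_0).
\]
Together with~(\ref{head})--(\ref{tail}), this gives $\sum_k\|C_k\|x^{-k}\le1$, that is, $r\le3+\eps$. If $K$ is the unit disk, all centers have modulus at most $1+\eps$, which proves the last assertion.
\end{proof}

\section{Examples}\label{examples}

We first construct a family of diagonal polynomials and then specialize it. Unless stated otherwise, the norm is the $1$-, $2$-, or $\infty$-norm.

\subsection{Diagonal matrix polynomials}

For $m\ge3$, let $Z$ be the diagonal matrix of all $m$th roots of unity. Let $b_0=1$ and $b_k=2(1-k/m)$ for $1\le k<m$, and let $\lambda_m$ be the positive root of $\sum_{k=1}^{m-1}b_kx^{-k}=1$. Then $\lambda_m>1$, and $\lambda_m\to3$ as $m\to\infty$.

Let $f=N/D$ be a rational function, with $D$ monic, such that $f(z)=(c/z)^s(1+O(1/z))$ at infinity for some $c>0$ and some integer $s\ge1$. For $a\in\C$ and an integer $t\ge0$, consider the monic matrix polynomial
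\begin{equation}\label{family}
P(z)=p(z)\sum_{k=0}^{m-1}b_kf(z)^kZ^k,\qquad p(z)=(z-a)^tD(z)^{m-1}.
\end{equation}
Its degree is $n=t+(m-1)\deg D$, and $p=\phi_0(P)$ as before.

\begin{proposition}\label{diagonal}
The polynomial~(\ref{family}) satisfies $W(P)\subset\{|N|\ge|D|\}\cup\{a\}$, and every admissible basis has $r\ge\sigma_0:=c\lambda_m^{1/s}$. If $0<x<\sigma_0$, then for all sufficiently large $t$ the intersection of all its regions contains the disk $|z-a|\le x$.
\end{proposition}

\begin{proof}
The real part of $\sum_kb_k\zeta^k$ is the Fej\'er kernel on $|\zeta|=1$, so it is positive for $|\zeta|<1$. If $|N(z)|<|D(z)|$ and $z\ne a$, the diagonal entries of $X=P(z)/p(z)$ therefore have positive real parts. Then $\|I-\eta X\|<1$ for small $\eta>0$, and $z\notin W(P)$.

For $1\le k<m$, the functional $A\mapsto\phi_0(Z^{-k}A)$ has norm $1$ and maps $P$ to $b_kpf^k$. This is a polynomial of degree $n-sk$ with leading coefficient $b_kc^{sk}$. So the functional annihilates $I,B_1,\dots,B_{sk-1}$, and $\delta_{sk}\ge b_kc^{sk}$. Theorem~\ref{lower} gives $r\ge\sigma_0$.

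The matrices $B_1,\dots,B_{s-1}$ and $B_s-b_1c^sZ$ are multiples of $I$. By~(\ref{triangular}), every basis has $C_s=\alpha I+\beta Z$ with $|\beta|\ge b_1c^s\ge c^s$. Consequently,
\[
\|C_s\|\ge|\alpha|+|\beta|\cos(\pi/m)\ge|\phi_0(C_s)|+c^s/2 .
\]
Let $z\notin\RR$, so that $d=d(z)>r$. By~(\ref{expansion}) and~(\ref{ratio}),
\[
\left|\frac{p(z)}{q_n(z)}\right|\ge1-\sum_k|\phi_0(C_k)|d^{-k}\ge\sum_k\bigl(\|C_k\|-|\phi_0(C_k)|\bigr)d^{-k}\ge\frac{c^s}{2d^s}.
\]
Since $|q_n(z)|\ge d^n$ and $d>\sigma_0$, we obtain
\[
|z-a|^t\,|D(z)|^{m-1}\ge\tfrac12c^s\sigma_0^{\,n-s}.
\]
This inequality does not involve the basis, and for large $t$ it fails throughout $|z-a|\le x$.
\end{proof}

\subsection{Sharpness and comparison of bases}

\noindent{\bf Example 1.} \emph{Let $K$ be compact with $\cp K>0$, let $\Omega\supset K$ be open, let $a\in K$, and let $0<x<\cp K$. For every sufficiently large $n$ there is a $3\times3$ diagonal monic $P$ of degree $n$, with $W(P)\subset\Omega$, such that every admissible basis has $r>x$ and $\RR\supset\{|z-a|\le x\}$.}

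Choose $x<c<\cp K$ and take $f=c^s/T_s$, where $T_s$ is a Fekete polynomial of $K$. The set $\{|T_s|\le c^s\}$ lies within distance $c$ of $K$. By Theorem~\ref{fekete}, it lies in $\Omega$ when $s$ is large. Now apply Proposition~\ref{diagonal} with $m=3$. Capacity is thus the correct worst-case quantity in Theorem~\ref{capacity}, whatever the shape of the set.

\medskip
\noindent{\bf Example 2.} \emph{If $K$ is a continuum with connected complement, the same conclusion holds for every $0<x<3\cp K$, with a matrix size that depends only on $x/\cp K$.}

Let $\cp K=1$, and choose $R>1$ with $K_R\subset\Omega$. Consider Riemann sums for the Cauchy integral of $1/\Phi$ over $\Gamma_{(1+R)/2}$. They are rational functions that vanish at infinity, have their poles on that curve, and converge to $1/\Phi$ uniformly on $|\Phi|\ge R$. After division by its coefficient of $1/z$, which tends to $1$, a sufficiently fine sum $f$ satisfies $f=1/z+O(z^{-2})$ and $|f|<1$ outside $K_R$. Apply Proposition~\ref{diagonal} with $c=s=1$ and $\lambda_m>x$. Since $\cp K_R\to\cp K$ as $R\downarrow1$, the constant $3$ in Theorem~\ref{three} cannot be lowered.

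For the unit disk we can take $f=1/z$ and $a=1$, which gives
\[
P(z)=(z-1)^{n-m+1}\Bigl(Iz^{m-1}+2\sum_{k=1}^{m-1}\Bigl(1-\frac km\Bigr)Z^kz^{m-1-k}\Bigr).
\]
For $n\ge m$, its spectral radius and its numerical radius both equal $1$. Yet if $m$ is large, and then $n$ is large, every region contains the disk $|z-1|\le3-\eps$. With Theorem~\ref{three} this proves
\[
\lim_{n\to\infty}\ \sup_P\ \inf_{\RR}\ \frac{\max_{z\in\RR}|z|}{w(P)}=4,
\]
where $P$ ranges over the monic polynomials of degree $n$, of all sizes, with $w(P)>0$. The limit is still $4$ if the best single region is replaced by the intersection of all regions.

\medskip
\noindent{\bf Example 3.} Let $K=[-2,2]$, so that $\cp K=1$ and $1/\Phi=z^{-1}+z^{-3}+\cdots$. For each $m$, construct
\[
f=z^{-1}+f_2z^{-2}+f_3z^{-3}+\cdots
\]
as in Example~2 with $R=1+1/m$, in such a way that $f_2\to0$ and $f_3\to1$ as $m\to\infty$. Let $P_{m,t}$ be the polynomial~(\ref{family}) with $a=0$. By Theorem~\ref{three} for $K_R$, it has an admissible basis with $r\le3+4/m$ when $t$ is large. In contrast, \emph{there is $\eps_0>0$ such that, for all large $m$ and all $t$, every Newton basis for $P_{m,t}$ has $r\ge3+\eps_0$.}

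Suppose not. Then $r\to3$ along a sequence of these polynomials and Newton bases with $m\to\infty$. Write $p/q_n=1+g_1z^{-1}+g_2z^{-2}+\cdots$. By~(\ref{biorth}),
\[
C_k=\sum_jb_j\theta_{kj}Z^j,\qquad\theta_{kj}=\frac1{2\pi\ii}\oint\frac p{q_n}f^j\omega_{k-1}\,dz,\qquad\theta_{kk}=1 .
\]
Parseval's identity gives $\|C_k\|^2\ge\sum_jb_j^2|\theta_{kj}|^2$, so $\liminf\|C_k\|\ge2$ for each $k$. Since $\sum_{k\ge1}2\cdot3^{-k}=1$, equation~(\ref{expansion}) forces $\|C_k\|\to2$. Hence $\theta_{kj}\to0$ whenever $j<k$. Now
\begin{align*}
\theta_{10}&=g_1,&\theta_{21}&=g_1+f_2-a_1,\\
\theta_{20}&=g_2-a_1g_1,&\theta_{32}&=g_1+2f_2-a_1-a_2,
\end{align*}
so $g_1,a_1,g_2,a_2$ all tend to $0$. But then $\theta_{31}=f_3+o(1)\to1$, a contradiction. Bases more general than Newton's are therefore needed in Theorem~\ref{three}.

\medskip
\noindent{\bf Example 4.} Theorem~\ref{lower} can also certify that a particular basis is nearly optimal. The mass-spring problem in~\cite[Example 1]{Melman} is
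\[
P(z)=Iz^2+(\tau z+\kappa)A,\qquad A=\operatorname{tridiag}(-1,3,-1)\in\C^{50\times50},
\]
with the $1$-norm and $\tau,\kappa>0$. Here $\delta_1=2\tau$, so every admissible basis has $r\ge2\tau$. The basis $\{1,\ z+\kappa/\tau,\ z^2+3\tau z+3\kappa\}$ used there has $\rho=2\tau$. For $(\tau,\kappa)=(10,5)$ its constant is $\gamma=14.5/\sqrt{210}<1.0006$. Its radius is therefore within $0.06\%$ of the best possible.

\bigskip
\noindent{\bf Summary}

\noindent
No choice of basis in Theorem~\ref{melman} excludes a point of the numerical range of a monic matrix polynomial, and a Newton basis built from the trace comes within a constant times the capacity of that set. For the $1$-, $2$-, and $\infty$-norms and continua with connected complement, the best worst-case constant in large degree is $3$. The corresponding constant for the moduli of the eigenvalues, relative to the numerical radius, is $4$. We have not determined the best constants in a fixed degree or for disconnected sets. The value $2160$ was not optimized, and we give no explicit bound on $n_0$.

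\end{document}
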